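\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DS}{\mathcal{DS}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Which tensors are the signature of a stream?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The truncated lead-lag signatures of data streams form a semigroup. We ask whether one can tell if a given tensor belongs to it. Up to degree three one can, because the semigroup is semialgebraic in every dimension. From degree four on the problem is undecidable for streams of dimension at least nine, and from degree forty on it is undecidable even for real-valued streams. The same holds for iterated-sums signatures and for expected signatures.
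\end{abstract}

\section{Introduction}
Ni \cite{Ni} represents a data stream by the signature of its lead-lag transformation, and proves that the moments of the increments are linear functionals on the range $\DS$ of this representation. This paper is about the range itself. Let $\DS_m(\R^d)$ be the set of lead-lag signatures, truncated at degree $m$, of all finite streams in $\R^d$. Given a tensor with rational entries, can we tell whether it lies in $\DS_m(\R^d)$? The question comes up whenever signatures are generated first and turned into streams afterwards, as in \cite{BHLPW}. We establish the following points:
\begin{enumerate}
\item For $m\le 3$ and every $d$, the set $\DS_m(\R^d)$ is semialgebraic and membership is decidable (Theorem \ref{three});
\item For $m\ge 4$ and $d\ge 9$, membership is undecidable (Theorem \ref{four});
\item For $m\ge 40$, membership is undecidable in every dimension, including $d=1$ (Theorem \ref{scalar}).
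\end{enumerate}
The main result is Theorem \ref{four}, whose degree is optimal by Theorem \ref{three}. All three statements also hold for the convex hull of $\DS_m(\R^d)$, which is the set of expected signatures of random streams, and for the iterated-sums signature.

For the ordinary signature of a path the question is settled by Chow's theorem: every truncated group-like tensor occurs \cite[Theorem 7.28]{FV}. Diehl, Ebrahimi-Fard and Tapia \cite{DET} observed that this fails for iterated sums of real streams, because sums of squares are nonnegative. Bellingeri and Penaguiao \cite{BP} study the Zariski closure of the range over $\mathbb{C}$, and obtain a version of Chow's theorem for it in weight two. Our results describe the real range itself up to degree three, and show that no effective substitute for Chow's theorem exists beyond that degree.

The closest undecidability results that we know are of two kinds. Acevedo, Blekherman, Debus and Riener \cite{ABDR}, adapting an idea of Hatami and Norine \cite{HN}, show that polynomial inequalities between power sums in arbitrarily many variables are undecidable. That problem quantifies over a whole range, whereas ours concerns a single point of it. Roman'kov \cite{Rom} constructs submonoids of discrete free nilpotent groups with undecidable membership. There the generators are designed for the purpose, whereas ours are given. Our difficulty is that \emph{every} coordinate of the tensor has to be prescribed. The signature must therefore certify that the stream performs a computation, and yet its value must not depend on how the computation goes. Lemma \ref{sum} provides the first property and Lemma \ref{common} the second.

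\section{Notation and Preliminaries}
\subsection{Signatures}
Let $E=\R^d$. A \emph{stream} is a finite sequence $\bX=\{X_n\}_{n=0}^{L}$ in $E$ with $X_0=0$, where $L\ge0$ is arbitrary. Its increments are $x_n=X_n-X_{n-1}$, and $\|\bX\|=\sum_n|x_n|$. The concatenation $\bX*\bY$ has the increments of $\bX$ followed by those of $\bY$.

For $x\in E$ put $x^+=(x,0)$ and $x^-=(0,x)$ in $E\oplus E$. The \emph{lead-lag transformation} $\mathbb{X}$ of $\bX$ is the piecewise linear path from $0$ whose successive increments are $x_1^+,x_1^-,\dots,x_L^+,x_L^-$ (\cite{FHL,Ni}). By Chen's identity, its signature in the truncated tensor algebra $\mathbb{T}_m=\bigoplus_{k=0}^m(E\oplus E)^{\otimes k}$ is
\[
S_m(\bX)=s(x_1)\cdots s(x_L),\qquad s(x)=\exp(x^+)\exp(x^-).
\]

\begin{definition}[The range]
For a subspace $V\subset E$, let $\DS_m(V)$ be the set of all $S_m(\bX)$, where $\bX$ is a stream in $V$.
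\end{definition}

We write $\pi^I$ for the coordinate indexed by a word $I$ in the letters $1,\dots,2d$. Then $|\pi^I(S_m(\bX))|\le\|\bX\|^{|I|}$. By the shuffle product property \cite{LCL}, on signatures of paths the product $\pi^I\pi^J$ equals an integer combination of coordinates of degree $|I|+|J|$. The dilation $\delta_\lambda$ is the algebra endomorphism which multiplies degree $k$ by $\lambda^k$, so that $S_m(\lambda\bX)=\delta_\lambda S_m(\bX)$.

The elements of $\mathbb{T}_m$ with scalar part $1$ form a simply connected nilpotent Lie group. Its maps $\exp$ and $\log$ are mutually inverse and polynomial. Its closed connected subgroups are exactly the sets $\exp\mathfrak h$, where $\mathfrak h$ is a Lie subalgebra \cite{CG}. In particular they are Zariski closed.

\subsection{Decision problems}
We call a subset of $\mathbb{T}_m$ \emph{decidable} if some algorithm determines whether a given tensor with rational coordinates belongs to it. The streams themselves are always allowed to be real. We rely on two known theorems.

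\begin{theorem}[Tarski \cite{Tar}]\label{tarski}
A set defined by a first-order formula over the ordered field $\R$ is semialgebraic. There is an algorithm which decides the truth of first-order sentences with rational coefficients.
\end{theorem}

A semi-Thue system is a finite list of rules $(l_j,r_j)$, each a pair of words over a finite alphabet. We write $w\to w'$ if $w'$ arises from $w$ by replacing one occurrence of some $l_j$ by $r_j$. The reflexive transitive closure of $\to$ is denoted by $\to^*$.

\begin{theorem}[Matiyasevich and S\'enizergues \cite{MS}]\label{ms}
There are a semi-Thue system with three rules and a word $w_0$ such that the set $\{w: w_0\to^*w\}$ is undecidable.
\end{theorem}
This is the individual accessibility problem. It does not matter whether the fixed word is the source or the target, since the rules can be reversed.

\section{The range of the signature of the lead-lag transformation}
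\subsection{Statistics of a stream}
\begin{definition}[Statistic]
A function $K$ of streams is a statistic of degree $k$ if $K(\bX)=\sum_{|I|\le k}c_I\pi^I(S_k(\bX))$ for some rational constants $c_I$. We fix one such linear functional and denote it by $K$ too. Given a stream, $K_n$ denotes the value of $K$ on its first $n$ increments. Vector-valued statistics are defined coordinatewise.
\end{definition}
A statistic of degree $k$ is also one of any higher degree. A product of statistics of degrees $k$ and $l$ is a statistic of degree $k+l$. The next lemma extends the one-dimensional summation lemmas of \cite[Section 4]{Ni}.

\begin{lemma}[Summation]\label{sum}
Let $K$ be a statistic of degree $k$, and let $f$ be a monomial on $E$ of degree $p\ge1$. Then $\sum_{n=1}^L K_{n-1}f(x_n)$ is a statistic of degree $k+p$.
\end{lemma}
\begin{proof}
We use induction on $k$, for all $f$ at once. Write $f(x)=f_0(x)x^{(j)}$. Let $\Sigma_t$ be the signature of $\mathbb{X}$ up to time $t$, and let $\Delta_t\in E$ be the lead component of $\mathbb{X}_t$ minus its lag component. By the shuffle product property, $K(\Sigma_t)f_0(\Delta_t)=\sum_{|I|<k+p}c_I\pi^I(\Sigma_t)$ with rational $c_I$. Integration against $d\mathbb{X}^{(j)}$ appends the letter $j$ to each $I$. Hence
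\[
J=\int K(\Sigma_t)f_0(\Delta_t)\,d\mathbb{X}^{(j)}_t
\]
is a statistic of degree $k+p$.

Only the lead segments contribute to $J$. On the $n$th of them, $\Delta_t=\tau x_n$ and $\Sigma_t=s(x_1)\cdots s(x_{n-1})\exp(\tau x_n^+)$, with $\tau\in[0,1]$. Expanding the exponential gives
\[
K(g\exp(x^+))=K(g)+\sum_h K^h(g)\,h(x),
\]
where $h$ ranges over the monomials with $1\le\deg h\le k$, and $K^h$ is a rational linear functional of degree $k-\deg h$. Therefore
\[
J=\frac1p\sum_nK_{n-1}f(x_n)+\sum_h\frac1{p+\deg h}\sum_nK^h_{n-1}\,(fh)(x_n).
\]
The sum over $h$ is empty if $k=0$. Otherwise it is a statistic of degree $k+p$ by the induction hypothesis.
\end{proof}

\begin{remark}[Iterated sums]\label{iss}
The iterated-sums signature \cite{DET} of weight at most $m$ consists of the sums $\sum_{n_1<\dots<n_r}f_1(x_{n_1})\cdots f_r(x_{n_r})$, where the $f_i$ are nonconstant monomials whose degrees add up to at most $m$. By Lemma \ref{sum} these are statistics of degree $m$. Conversely, expanding $s(x_1)\cdots s(x_L)$ writes each coordinate of $S_m(\bX)$ as a rational combination of them. So there are rational linear maps which restrict to mutually inverse bijections between the two ranges, and Theorems \ref{scalar}, \ref{four} and \ref{three} hold for iterated sums as well.
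\end{remark}

\subsection{Many streams with one signature}
Fix $m$ and a nonempty family $\mathcal A$ of streams. Let $\Gamma$ be the semigroup generated by the elements $\delta_\lambda S_m(\bX)$, with $\lambda\in\R$ and $\bX\in\mathcal A$. Let $\mathfrak h$ be the Lie algebra generated by the homogeneous components of the elements $\log S_m(\bX)$, $\bX\in\mathcal A$, and put $H=\exp\mathfrak h$. Then $\Gamma\subset H$, and both sets are invariant under dilations. The following argument is standard in the theory of algebraic groups; compare \cite[Proposition 2.2]{Bor} and \cite[Theorem 3.11]{BP}.

\begin{lemma}\label{interior}
There are $\bX^1,\dots,\bX^r\in\mathcal A$ and $\lambda_1,\dots,\lambda_r\in\Q$ such that the product $\delta_{\lambda_1}S_m(\bX^1)\cdots\delta_{\lambda_r}S_m(\bX^r)$ is an interior point of $\Gamma$ relative to $H$.
\end{lemma}
\begin{proof}
For a finite list $\alpha=(\bX^1,\dots,\bX^r)$ in $\mathcal A$, let $\Phi_\alpha(\lambda_1,\dots,\lambda_r)$ be the above product. The map $\Phi_\alpha$ is polynomial on $\R^r$, so the Zariski closure $Z_\alpha$ of its image is irreducible. Since $\delta_0S_m(\bX)=1$, we have $Z_\alpha\cup Z_\beta\subset Z_{\alpha\beta}$. Choose $\alpha$ with $\dim Z_\alpha$ maximal. Then $Z_{\alpha\beta}=Z_\alpha$ for every $\beta$, and so $Z=Z_\alpha$ is the Zariski closure of $\Gamma$.

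Left and right multiplications are polynomial, so $\Gamma\Gamma\subset\Gamma$ gives first $\Gamma Z\subset Z$ and then $ZZ\subset Z$. For $z\in Z$, the polynomial curve $t\mapsto\exp(t\log z)$ lies in $Z$ for all positive integers $t$, hence for all real $t$. Thus $Z$ is a closed connected subgroup. Its Lie algebra contains $\delta_\lambda\log S_m(\bX)$ for all $\lambda\in\R$ and $\bX\in\mathcal A$, so it contains $\mathfrak h$. As $H$ is Zariski closed, $Z=H$.

The polynomial map $\log\Phi_\alpha:\R^r\to\mathfrak h$ therefore has Zariski dense image, which means that its coordinates are algebraically independent. By the Jacobian criterion its differential is surjective on a nonempty open set. Any rational point of that set has the required property.
\end{proof}

\begin{lemma}[Common signature]\label{common}
Suppose that the streams in $\mathcal A$ are rational and that $\sup_{\bX\in\mathcal A}\|\bX\|<\infty$. Then there is a rational tensor $g$ with the following property. For every $\bX\in\mathcal A$ there is a concatenation $\bY$ of real multiples of members of $\mathcal A$ such that
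\[
S_m(\bY*\bX)=g.
\]
\end{lemma}
\begin{proof}
Lemma \ref{interior} gives a rational tensor $g_1$ and $\varepsilon>0$ such that $g_1\exp(v)\in\Gamma$ whenever $v\in\mathfrak h$ and $|v|<\varepsilon$. The elements $\log S_m(\bX)$, $\bX\in\mathcal A$, form a bounded subset of $\mathfrak h$. So there is an integer $\lambda\ge1$ with $|\delta_{1/\lambda}\log S_m(\bX)|<\varepsilon$ for all of them. Then $g_1\,\delta_{1/\lambda}(S_m(\bX)^{-1})\in\Gamma$. Applying $\delta_\lambda$ and putting $g=\delta_\lambda g_1$, we obtain $g\,S_m(\bX)^{-1}\in\Gamma$, which is the claim.
\end{proof}

\subsection{An undecidable family of runs}
We now turn Theorem \ref{ms} into a reachability problem in $\R^3$ whose solutions have uniformly bounded total variation. The first step is a version of the reduction of Claus \cite{Cla}; see also \cite{Nic}. For a possibly empty sequence $\bj=(j_1,\dots,j_k)$ in $\{1,\dots,5\}$, we write $u_\bj=u_{j_1}\cdots u_{j_k}$ and $v_\bj=v_{j_1}\cdots v_{j_k}$.

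\begin{lemma}\label{words}
There are nonempty words $W_0,u_1,\dots,u_5,v_1,\dots,v_5$ over $\{1,2\}$ such that the following set of words is undecidable:
\[
\cW=\{W:\ W_0v_\bj=u_\bj W\text{ for some }\bj\}.
\]
\end{lemma}
\begin{proof}
Take the system of Theorem \ref{ms}. We may assume that both sides of each rule are nonempty. Indeed, we can replace every word $b_1\cdots b_k$ by $\diamond b_1\diamond\cdots\diamond b_k\diamond$, and the empty word by $\diamond$, where $\diamond$ is a new letter.

Call the letters $a_2,\dots,a_q$, add a marker $a_1$, and encode words by the morphism $\kappa(a_i)=22\,1^i\,21$. Each codeword ends in $1$ and contains $22$ only at its beginning, and no codeword is a prefix of another. Hence two occurrences of codewords in any word either coincide or are disjoint. In particular, one application of an encoded rule to $\kappa(w)$ produces exactly the words $\kappa(w')$ with $w\to w'$.

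Let $\mu=\kappa(a_1)$ and $W_0=\kappa(w_0)\mu$. Let the pairs $(u_j,v_j)$ be the three encoded rules and the two copying pairs $(1,1)$ and $(2,2)$. We show that $\kappa(w)\mu\in\cW$ if and only if $w_0\to^*w$. If $w_0\to w_1\to\dots\to w_t=w$, we can choose $\bj$ with
\[
u_\bj=\kappa(w_0)\mu\cdots\kappa(w_{t-1})\mu,\qquad v_\bj=\kappa(w_1)\mu\cdots\kappa(w_t)\mu,
\]
and so $\kappa(w)\mu\in\cW$.

Conversely, suppose that $\kappa(w_0)\mu\,v_\bj=u_\bj\,\kappa(w)\mu$. An occurrence of $\mu$ in $u_\bj$ or $v_\bj$ cannot meet a side of an encoded rule, so it is spelled by consecutive copying pairs. Cutting at all such occurrences gives
\[
u_\bj=\alpha_0\mu\alpha_1\cdots\mu\alpha_t,\qquad v_\bj=\beta_0\mu\beta_1\cdots\mu\beta_t,
\]
where $\alpha_i$ and $\beta_i$ are spelled by the same pairs. Thus $\alpha_i\to^*\beta_i$ under the encoded rules. Cutting both sides of the equation at all occurrences of $\mu$, we find
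\[
(\kappa(w_0),\beta_0,\dots,\beta_t)=(\alpha_0,\dots,\alpha_{t-1},\alpha_t\kappa(w),\emptyset).
\]
So $\beta_t$ is empty, and then so is $\alpha_t$. The remaining equalities give $\kappa(w_0)\to^*\kappa(w)$, and hence $w_0\to^*w$.
\end{proof}

Next we represent pairs of words by triangular matrices, an idea due to Paterson \cite{Pat}. For a word $W=b_1\cdots b_k$ over $\{1,2\}$ put
\[
[W]=\sum_{i=1}^kb_i3^{-i},\qquad \zeta(W)=\big([W],\,3^{-|W|},\,1\big)\in\Q^3 .
\]
Let $\rho$ be an integer larger than all $|u_j|$ and $|v_j|$, and for $1\le j\le5$ let
\[
A_j=3^{\rho}\begin{pmatrix}1&[v_j]&-[u_j]\\0&3^{-|v_j|}&0\\0&0&3^{-|u_j|}\end{pmatrix}.
\]
For $\xi,\xi'\in\R^3$ define the linear expressions $\ell(\xi)=\xi^{(2)}+\xi^{(3)}$ and
\[
R_0(\xi,\xi')=\xi'-\xi'^{(3)}\zeta(W_0),\qquad R_j(\xi,\xi')=\xi'-A_j\xi\quad(1\le j\le5).
\]

\begin{definition}[Run]
A step from $\xi$ to $\xi'$ has type $j\in\{0,\dots,5\}$ if $R_j(\xi,\xi')=0$. A run is a sequence $0=\xi_0,\xi_1,\dots,\xi_N$ in $\R^3$ in which every step with $\xi_n\ne\xi_{n-1}$ has a type.
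\end{definition}
A step of type $0$ restarts the run at an arbitrary multiple of $\zeta(W_0)$, possibly at $0$. This lets a long computation begin at a very small scale.

\begin{lemma}\label{runs}
\begin{enumerate}
\item[(a)] If a run visits $\zeta(W)$, then $W\in\cW$.
\item[(b)] If $W\in\cW$, there is a rational run $\xi_0,\dots,\xi_N$ with $\xi_{N-1}=\zeta(W)$ and $\xi_N=0$, whose increments $\eta_n=\xi_n-\xi_{n-1}$ satisfy
\begin{equation}\label{decay}
0<|\eta_n|\le4|\ell(\eta_n)|\le24\cdot3^{\,n-N},\qquad 1\le n\le N .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $k$,
\begin{equation}\label{orbit}
A_{j_k}\cdots A_{j_1}\zeta(W_0)=3^{\rho k}\big([W_0v_\bj]-[u_\bj],\ 3^{-|W_0v_\bj|},\ 3^{-|u_\bj|}\big).
\end{equation}
The vector $\zeta(W)$ is a multiple of (\ref{orbit}) exactly when $[W_0v_\bj]=[u_\bj W]$ and $|W_0v_\bj|=|u_\bj W|$, that is, when $W_0v_\bj=u_\bj W$. Every point of a run is a real multiple of a vector of the form (\ref{orbit}). This proves (a).

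For (b), let $W_0v_\bj=u_\bj W$ with $\bj$ of length $k$, and put $N=k+2$. Set $\xi_1=\theta\zeta(W_0)$, $\xi_{i+1}=A_{j_i}\xi_i$ for $1\le i\le k$, and $\xi_N=0$. Here the rational number $\theta>0$ is chosen so that $\xi_{N-1}=\zeta(W)$.

If $\mathbf i$ is an initial segment of $\bj$, then $W_0v_{\mathbf i}$ and $u_{\mathbf i}$ are prefixes of the same word. Hence (\ref{orbit}) gives $|\xi_n^{(1)}|\le\max(\xi_n^{(2)},\xi_n^{(3)})$, and so $|\xi_n|\le2\ell(\xi_n)$ for all $n$. For $1\le n\le N-1$, the choice of $\rho$ gives $\ell(\xi_n)\ge3\ell(\xi_{n-1})$ and $\ell(\xi_n)>0$. Since $\ell(\xi_{N-1})\le2$, for these $n$ we get
\[
|\eta_n|\le\tfrac83\ell(\xi_n),\qquad \tfrac23\ell(\xi_n)\le\ell(\eta_n)\le\ell(\xi_n)\le6\cdot3^{\,n-N}.
\]
This is (\ref{decay}) for $n<N$. For $n=N$ it follows from $\eta_N=-\zeta(W)$.
\end{proof}

The last lemma of this section says what is needed to transfer the problem to signatures. Given statistics $\xi$ and $D$, we call a stream $\bY$ \emph{neutral} if $\xi(\bY*\bX)=\xi(\bX)$ and $D(\bY*\bX)=D(\bX)$ for every stream $\bX$. A concatenation of neutral streams is neutral.

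\begin{lemma}[Reduction]\label{reduction}
Let $\xi$ be an $\R^3$-valued statistic of degree at most $m/2$, and let $D$ be a statistic of degree $m$. For every word $W$ over $\{1,2\}$, let $\bB_W$ be a rational stream which is computable from $W$. Assume the following.
\begin{enumerate}
\item[(i)] $D\ge0$ on all streams, and if $D(\bX)=0$ then $\xi_0,\dots,\xi_L$ is a run.
\item[(ii)] For each $W\in\cW$ there is a rational stream $\bX_W$ such that $D(\bX_W)=0$, $\xi(\bX_W)=\zeta(W)$, and every real multiple of $\bX_W*\bB_W$ is neutral.
\item[(iii)] $\sup_{W\in\cW}\|\bX_W*\bB_W\|<\infty$.
\end{enumerate}
Then every set $\mathcal E$ with $\DS_m(E)\subset\mathcal E\subset\operatorname{conv}\DS_m(E)$ is undecidable.
\end{lemma}
\begin{proof}
Apply Lemma \ref{common} to the family $\{\bX_W*\bB_W:W\in\cW\}$, and let $g$ be the resulting rational tensor. For any word $W$ put
\[
g_W=g\,S_m(\bB_W)^{-1},\qquad K_W=D+|\xi|^2-2\langle\zeta(W),\xi\rangle+|\zeta(W)|^2\pi^{\emptyset},
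\]
where $|\xi|^2$ stands for a fixed linear functional representing that statistic. Since $g$ does not depend on $W$, the rational tensor $g_W$ and the linear functional $K_W$ are computable from $W$. On streams, $K_W=D+|\xi-\zeta(W)|^2\ge0$. We claim that
\[
W\in\cW\quad\Longleftrightarrow\quad K_W(g_W)=0\ \text{ and }\ g_W\in\mathcal E .
\]
If $W\in\cW$, then $g=S_m(\bY*\bX_W*\bB_W)$ for a neutral stream $\bY$. Hence $g_W=S_m(\bY*\bX_W)\in\mathcal E$, and $K_W(g_W)=K_W(\bX_W)=0$.

Conversely, suppose that $g_W$ is a convex combination of signatures and that $K_W(g_W)=0$. Then $K_W$ vanishes on some stream. By (i), this stream yields a run ending at $\zeta(W)$, so $W\in\cW$ by Lemma \ref{runs}(a).

An algorithm for $\mathcal E$ would thus decide $\cW$, contradicting Lemma \ref{words}.
\end{proof}

\section{One Dimensional Stream Case}
Let $E=\R$. A scalar stream will give instructions through the ratios of its consecutive values. Some ratios load a three-dimensional register $U$, and the others add a multiple of $U$ to the state $\xi$. Define the homogeneous polynomials
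\begin{align*}
\phi(a,b)&=a^2(b-a)\,(a^2,\ ab,\ b^2),\\
\sigma(a,b)&=ab(b-a)(b-2a)(b-3a),\\
\tau_j(a,b)&=\sigma(a,b)\prod_{0\le k\le5,\ k\ne j}\big(b+(k+1)a\big),\qquad 0\le j\le5,
\end{align*}
and put
\begin{gather*}
U=\sum_n\phi(X_{n-1},X_n),\qquad \xi=\sum_n\sigma(X_{n-1},X_n)\,U_{n-1},\\
D=\sum_n\sum_{j=0}^5\tau_j(X_{n-1},X_n)^2\,|R_j(\xi_{n-1},\xi_n)|^2 .
\end{gather*}

\begin{lemma}\label{scalarstat}
The functions $U$, $\xi$ and $D$ are statistics of degrees $5$, $10$ and $40$, and they are homogeneous of these degrees. Condition (i) of Lemma \ref{reduction} holds.
\end{lemma}
\begin{proof}
Substitute $\xi_n=\xi_{n-1}+\sigma(X_{n-1},X_n)U_{n-1}$ and $X_n=X_{n-1}+x_n$. Give $x_n$, $X_{n-1}$, $U_{n-1}$, $\xi_{n-1}$ the weights $1,1,5,10$. The three summands become rational polynomials which are divisible by $x_n$ and homogeneous of weights $5$, $10$ and $40$. Now apply Lemma \ref{sum} to $U$, $\xi$ and $D$ in turn.

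Clearly $D\ge0$. Suppose that $D=0$ and $\xi_n\ne\xi_{n-1}$. Then $\sigma(X_{n-1},X_n)\ne0$, so $X_{n-1}\ne0$, and at most one of the six numbers $X_n+(k+1)X_{n-1}$ vanishes. Hence $\tau_j(X_{n-1},X_n)\ne0$ for some $j$, and the step from $\xi_{n-1}$ to $\xi_n$ has type $j$.
\end{proof}

\begin{lemma}\label{block}
From $\eta\in\Q^3$ and $j\in\{0,\dots,5\}$ one can compute a rational stream $\mathbf Z_j(\eta)$ with $\|\mathbf Z_j(\eta)\|\le C(1+|\eta|)$, where $C$ is an absolute constant, such that:
\begin{enumerate}
\item[(a)] it ends with $X=0$ and $U=0$;
\item[(b)] $\sigma$ vanishes on all of its steps but one;
\item[(c)] on that step $\xi$ increases by $\eta$, and $\tau_k=0$ for every $k\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbf C(t,c)$ be the stream with values $0,t,ct,0$. It adds $t^5\gamma_c$ to $U$, where
\[
\gamma_c=(c-1)(1,c,c^2)-(c^5,0,0).
\]
The polynomial $\sigma$ vanishes on its first and last steps, and also on its middle step if $c\in\{0,2,3\}$. The vectors
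\[
\gamma_0=(-1,0,0),\qquad \gamma_2=(-31,2,4),\qquad \gamma_3=(-241,6,18)
\]
form a basis of $\Q^3$. By the classical finite difference identity
\[
(t+2)^5-4(t+1)^5+6t^5-4(t-1)^5+(t-2)^5=120\,t,
\]
every rational $r$ is a sum of $16$ fifth powers of rationals of absolute value at most $2+|r|/120$. So from $y\in\Q^3$ we can compute a concatenation $\mathbf F(y)$ of $48$ rational streams $\mathbf C(t,c)$, with $c\in\{0,2,3\}$, which adds $y$ to $U$ and has total variation $O(1+|y|)$.

Now take $c=-j-1$, so that $\sigma(1,c)\ne0$. With $y=\eta/\sigma(1,c)$, put
\[
\mathbf Z_j(\eta)=\mathbf F(y)*\mathbf C(1,c)*\mathbf F(-y-\gamma_c).
\]
Then (a) and (b) hold, the exceptional step being the one from $1$ to $c$. Just before that step $U=y$, because $\phi(0,1)=0$. So $\xi$ increases by $\sigma(1,c)y=\eta$. For $k\ne j$, the product $\tau_k(1,c)$ contains the factor $c+j+1=0$.
\end{proof}

\begin{theorem}[Real-valued streams]\label{scalar}
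Let $d\ge1$ and $m\ge40$. Then $\DS_m(\R^d)$ and its convex hull are undecidable.
\end{theorem}
\begin{proof}
For $d>1$ we evaluate the statistics on the first coordinate, and place the streams constructed below on the first axis. We apply Lemma \ref{reduction} with $\bB_W=\mathbf Z_0(-\zeta(W))$. Condition (i) is Lemma \ref{scalarstat}.

Let $W\in\cW$ and take the run of Lemma \ref{runs}(b). Let $j_n$ be a type of its $n$th step, with $j_N=0$. Put
\[
\lambda_n=(11/10)^{n-N},\qquad \mathbf Z^n=\lambda_n\,\mathbf Z_{j_n}(\lambda_n^{-10}\eta_n),\qquad \bX_W=\mathbf Z^1*\cdots*\mathbf Z^{N-1}.
\]
Note that $\mathbf Z^N=\bB_W$. By homogeneity, $\mathbf Z^n$ has properties (a)--(c) of Lemma \ref{block} for $\eta_n$ and $j_n$. In $\bX_W*\bB_W$ each block therefore starts with $X=0$ and $U=0$, the statistic $\xi$ follows the run, and every term of $D$ vanishes. In particular $D(\bX_W)=0$ and $\xi(\bX_W)=\zeta(W)$.

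At the end of $\bX_W*\bB_W$, all of $X$, $U$, $\xi$ and $D$ are zero. By homogeneity the same is true for its real multiples, which are therefore neutral. This is (ii). Finally $(11/10)^{10}<3$, so (\ref{decay}) gives $|\lambda_n^{-10}\eta_n|\le24$. Hence $\|\bX_W*\bB_W\|\le25C\sum_n\lambda_n\le275C$, which is (iii).
\end{proof}

\begin{remark}
For $d=1$, the iterated sums of Remark \ref{iss} are the monomial quasisymmetric functions. So it is undecidable whether prescribed rational values of all these functions of degree at most $40$ are attained by some finite sequence of real numbers.
\end{remark}

\section{Multi-Dimensional Stream Case}
\subsection{Degree four}
In dimension nine, three coordinates of the stream can carry the run and the other six can announce the types of its steps.

\begin{theorem}[Degree four]\label{four}
Let $d\ge9$ and $m\ge4$. Then $\DS_m(\R^d)$ and its convex hull are undecidable. Moreover, there is one rational tensor $g\in\DS_m(\R^d)$ for which it is undecidable whether a given vector in $\Q^d$ is the last increment of some stream with signature $g$.
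\end{theorem}
\begin{proof}
As before we use only the first nine coordinates. Write the increments as $x_n=(\eta_n,z_n)\in\R^3\oplus\R^6$, where $z_n=\sum_{j=0}^5z_n^{(j)}e_j$. Put $\xi=\sum_n\eta_n$ and
\[
D=\sum_n\bigg[\Big(|\eta_n|^2-\ell(\eta_n)\sum_{j=0}^5z_n^{(j)}\Big)^2+\sum_{j=0}^5\big(z_n^{(j)}\big)^2\,|R_j(\xi_{n-1},\xi_{n-1}+\eta_n)|^2\bigg].
\]
The summand is a rational quartic form in $(\xi_{n-1},x_n)$ which vanishes when $x_n=0$. By Lemma \ref{sum}, $D$ is a statistic of degree $4$, and it is nonnegative. Suppose that $D=0$. If $\eta_n\ne0$, the first square forces $z_n^{(j)}\ne0$ for some $j$, and then the second term forces the step to have type $j$. This is condition (i) of Lemma \ref{reduction}.

Let $\bB_W$ consist of the single increment
\[
b_W=-\Big(\zeta(W),\ \frac{|\zeta(W)|^2}{\ell(\zeta(W))}\,e_0\Big).
\]
For $W\in\cW$, take the run of Lemma \ref{runs}(b), with types $j_n$ and $j_N=0$, and put
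\[
x_n=\Big(\eta_n,\ \frac{|\eta_n|^2}{\ell(\eta_n)}\,e_{j_n}\Big),\qquad1\le n\le N .
\]
These increments are rational, $x_N=b_W$, and every term of $D$ vanishes. Let $\bX_W$ have increments $x_1,\dots,x_{N-1}$, so that $\xi(\bX_W)=\zeta(W)$. Every real multiple of $\bX_W*\bB_W$ has $\xi=0$ and $D=0$, and is therefore neutral. This is (ii). By (\ref{decay}) we have $|x_n|\le5|\eta_n|\le120\cdot3^{\,n-N}$, so $\|\bX_W*\bB_W\|\le180$. This is (iii), and the first statement follows.

For the second statement, let $g$ be the tensor in the proof of Lemma \ref{reduction}. If $W\in\cW$, then $g$ is the signature of a stream ending with $b_W$. Conversely, $g$ is the signature of a neutral stream, so $D(g)=0$ and $\xi(g)=0$. Any stream with signature $g$ and last increment $b_W$ thus yields a run with $\xi_{L-1}=\zeta(W)$. By Lemma \ref{runs}(a), $W\in\cW$.
\end{proof}

\begin{remark}[No bound on the number of increments]
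For a given $L$, Theorem \ref{tarski} decides whether a rational tensor is the signature of a stream with at most $L$ increments. Hence, in the cases covered by Theorems \ref{scalar} and \ref{four}, no computable function of a rational tensor in $\DS_m(\R^d)$ bounds the least number of increments needed to realise it.
\end{remark}

\subsection{Degree at most three}
Let $m=3$. Here too the number of increments is unbounded: a scalar stream with $\sum_nx_n=1$ and $\sum_nx_n^2=1/L$ has at least $L$ of them. We show instead that every stream splits into a bounded number of pieces, each of which is either a single increment or flexible enough to be described by inequalities.

Write $\log s(x)=\omega_1(x)+\omega_2(x)+\omega_3(x)$, with $\omega_k$ homogeneous of degree $k$. For a subspace $V\subset E$, let $\mathfrak g(V)$ be the Lie algebra generated by the $\omega_k(x)$ with $x\in V$, and put $G(V)=\exp\mathfrak g(V)$. Lemma \ref{interior}, applied to the streams in $V$ with one increment, shows that $\DS_3(V)$ is a subset of $G(V)$ with nonempty interior.

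By Lemma \ref{sum} (compare \cite[Section 5]{Ni}) there is a rational linear map $M=(M_2,M_3)$ on $\mathbb{T}_3$ such that
\[
M_2(S_3(\bX))=\sum_nx_n^{\otimes2},\qquad M_3(S_3(\bX))=\sum_nx_n^{\otimes3}.
\]
It takes values in $\Sym^2E\oplus\Sym^3E$, which has dimension $\nu=\binom{d+1}2+\binom{d+2}3$.

\begin{definition}[Loose tensor]
A tensor $g$ is loose if there are a subspace $V$ and vectors $y_1,\dots,y_\nu\in V$ such that $g\in G(V)$, $M_3(g)=\sum_iy_i^{\otimes3}$, and $M_2(g)-\sum_iy_i^{\otimes2}$ is positive definite on $V$.
\end{definition}

\begin{lemma}\label{loose}
Every loose tensor belongs to $\DS_3(E)$.
\end{lemma}
\begin{proof}
Fix $V$, and write $\Gamma=\DS_3(V)$, $G=G(V)$ and $\mathfrak g=\mathfrak g(V)$. On $\Gamma$, the map $M$ is additive and takes values in $\Sym^2V\oplus\Sym^3V$. These are polynomial identities and $\Gamma$ has interior points, so they hold on $G$. Thus $M$ is a homomorphism on $G$, and $M\circ\exp$ is a linear map on $\mathfrak g$ which vanishes on brackets. Comparing powers of $\lambda$ in $M(s(\lambda x))$, we see that it sends
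\[
\omega_1(x)\mapsto0,\qquad\omega_2(x)\mapsto(x^{\otimes2},0),\qquad\omega_3(x)\mapsto(0,x^{\otimes3}).
\]
Since $\omega_k(x)$ is a linear function of $x^{\otimes k}$, the map $M\circ\exp$ is injective on the span of all $\omega_2(x)$ and $\omega_3(x)$. Its kernel is therefore $\mathfrak n=\omega_1(V)+[\mathfrak g,\mathfrak g]$. Because we truncate at degree $3$, the Lie algebra $\mathfrak n$ is generated by the elements $\omega_1(y)$ and $[\omega_1(y),\omega_2(x)]$, with $x,y\in V$.

The Euclidean closure $\overline\Gamma$ is a semigroup, and it contains in turn
\begin{align*}
\exp\omega_1(y)&=\lim_{n\to\infty}s(y/n)^n,\\
\exp\omega_2(x)&=\lim_{n\to\infty}\big(s(x/\sqrt{2n})\,s(-x/\sqrt{2n})\big)^n,\\
\exp[\omega_1(y),\omega_2(x)]&=\lim_{n\to\infty}\exp\omega_1(ny)\,\exp\omega_2(x/\sqrt n)\,\exp\omega_1(-ny).
\end{align*}
As $\omega_1$ is linear, the first and third families consist of whole one-parameter subgroups. These generate $\exp\mathfrak n$, which is the kernel of $M$ in $G$. Consequently $\overline\Gamma$ contains every $g\in G$ with $M(g)\in M(\Gamma)$.

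Let $O$ be the set of pairs $(q,t)\in\Sym^2V\oplus\Sym^3V$ for which some finite list of vectors $y_i\in V$ has $t=\sum_iy_i^{\otimes3}$ and $q-\sum_iy_i^{\otimes2}$ positive definite on $V$. The space $\Sym^3V$ has a basis of cubes, so a small change of $t$ is a sum of boundedly many cubes of small vectors. Hence $O$ is open. Also $O\subset M(\Gamma)$, because the positive definite remainder can be supplied by pairs of opposite increments. So $\Omega=\{g\in G:M(g)\in O\}$ is an open subset of $G$ contained in $\overline\Gamma$.

We finish with an argument familiar from control theory. Let $\Gamma^\circ$ be the interior of $\Gamma$ in $G$. It is nonempty and invariant under $\delta_\lambda$ for $\lambda\ne0$, so its closure contains $1$. For $g\in\Omega$, the open set $g(\Gamma^\circ)^{-1}\cap\Omega$ is therefore nonempty. It lies in $\overline\Gamma$, so it meets $\Gamma$. This gives $g\in\Gamma\,\Gamma^\circ\subset\Gamma$.
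\end{proof}

\begin{lemma}\label{split}
If the increments of $\bX$ span a space of dimension $k$, then $S_3(\bX)$ is a product of at most $(\nu+1)^k-1$ factors, each of which is loose or of the form $s(x)$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ the signature is the empty product. Let $k\ge1$, and let $V$ be the span of the increments. Call $r\in\R^L$ a \emph{relation} if
\[
\sum_nr_nx_n^{\otimes2}=0\quad\text{and}\quad\sum_nr_nx_n^{\otimes3}=0,
\]
and let $J$ be the union of the supports of all relations. The vectors $(x_n^{\otimes2},x_n^{\otimes3})$ with $n\notin J$ are linearly independent, so there are at most $\nu$ such indices.

Suppose first that the $x_n$ with $n\in J$ do not span $V$. Cut the stream at the indices outside $J$. This gives at most $\nu$ single increments and at most $\nu+1$ streams whose spans have dimension below $k$. By induction, the number of factors is at most $\nu+(\nu+1)((\nu+1)^{k-1}-1)=(\nu+1)^k-1$.

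Suppose now that they span $V$. We show that $S_3(\bX)$ is itself loose. For a relation $r$ with all $r_n\ge-1$, put $y_n=(1+r_n)^{1/3}x_n$. Then
\begin{equation}\label{concave}
\sum_ny_n^{\otimes3}=\sum_nx_n^{\otimes3},\qquad
\sum_nx_n^{\otimes2}-\sum_ny_n^{\otimes2}=\sum_n\Big(1+\tfrac23r_n-(1+r_n)^{2/3}\Big)x_n^{\otimes2}.
\end{equation}
By strict concavity of $t\mapsto t^{2/3}$, the coefficient on the right is positive unless $r_n=0$, in which case it is zero. A generic small relation has support $J$, and for it the difference in (\ref{concave}) is positive definite on $V$.

It remains to shorten the list $(y_n)$. If more than $\nu$ of its members are nonzero, these members satisfy a nonzero relation, which we scale so that its least entry is $-1$. Apply the same operation with this relation. By (\ref{concave}), it keeps the sum of cubes and subtracts a positive semidefinite tensor from the sum of squares, and it turns at least one more vector into zero. After finitely many repetitions at most $\nu$ nonzero vectors remain.
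\end{proof}

\begin{theorem}[Degree three]\label{three}
Let $m\le3$. For every $d$, the set $\DS_m(\R^d)$ and its convex hull are semialgebraic, and they are decidable by an algorithm which takes $d$ as part of its input.
\end{theorem}
\begin{proof}
By Lemmas \ref{loose} and \ref{split}, and since $s(0)=1$, the set $\DS_3(E)$ consists exactly of the products of $(\nu+1)^d$ factors, each loose or of the form $s(x)$.

For a $d\times d$ matrix $P$, let $P_*$ be the algebra endomorphism of $\mathbb{T}_3$ induced by $P\oplus P$. Since $P_*\omega_k(x)=\omega_k(Px)$, we have $P_*G(E)=G(PE)$. The positive semidefinite matrices with range $V$ are the matrices $PP^\top$ with $PE=V$. So $g$ is loose if and only if there exist a matrix $P$, an element $v\in\mathfrak g(E)$ and vectors $y_1,\dots,y_\nu\in PE$ such that
\[
g=P_*\exp v,\qquad M_2(g)=PP^\top+\sum_iy_i^{\otimes2},\qquad M_3(g)=\sum_iy_i^{\otimes3}.
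\]
A rational basis of $\mathfrak g(E)$ can be computed from the coefficients of the polynomials $\omega_k$, and the proof of Lemma \ref{sum} computes $M$. We thus obtain from $d$ a first-order formula with rational coefficients which defines $\DS_3(E)$. Projection gives a formula for $m<3$, and Carath\'eodory's theorem gives one for the convex hull. Now apply Theorem \ref{tarski}.
\end{proof}

\section{Examples}
The change between degrees three and four can be seen by hand.

\begin{example}[Degree three in dimension one]
We have
\[
\DS_3(\R)=\{s(x):x\in\R\}\ \cup\ \{g\in G(\R):M_3(g)^2<M_2(g)^3\}.
\]
\end{example}
Indeed, a stream with two or more nonzero increments has $|M_3|\le M_2\max_n|x_n|<M_2^{3/2}$. Conversely, a tensor in the second set is loose, with $y_1=M_3(g)^{1/3}$ and $y_2=0$.

\begin{example}[Degree four counts]
For $m\ge4$ and any $d\ge1$, the set $\DS_m(\R^d)$ is not semialgebraic.
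\end{example}
Let $p_k=\sum_n(x_n^{(1)})^k$, which is a statistic of degree $k$. If $p_2=p_3=p_4$, then $\sum_n(x_n^{(1)})^2(x_n^{(1)}-1)^2=0$. The possible common values are therefore exactly the nonnegative integers, and these do not form a semialgebraic set. (For finer results of this kind on power sums, see \cite{ABDR}.) Together with Theorem \ref{three}, this shows that in every dimension the range is semialgebraic if and only if $m\le3$.

\begin{remark}
We do not claim that the dimension $9$ or the degree $40$ is optimal, and decidability remains open when $d\le8$ and $4\le m\le39$. Our undecidability theorems concern exact realisation. They make no statement about finding a stream whose signature is close to a given tensor.
\end{remark}

\end{document}
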